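# A One-Lemma Convergence Proof for Federated Learning with Sparse Local Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedSpa, due to Huang et al., personalizes federated learning by letting each client train a masked copy of a shared model. Its main theorem asserts an explicit $\mathcal O(1/\sqrt T)$ bound on the average squared gradient, and the proof uses seven lemmas. However, the theorem is false as printed, so no proof of its unrestricted statement exists. In this work, we prove the same inequality, with the same constants, under conditions weaker than those the original argument uses tacitly. The proof consists of one short induction and one descent step. It also gives a bound for arbitrary masks and all the learning rates originally allowed. Four counterexamples show that none of our corrections can simply be omitted.

**Index Terms.** Client drift, convergence analysis, personalized federated learning, sparse training.

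## 1 Introduction

Federated learning (FL) trains a model on data that stay with their owners [2]. One model may serve heterogeneous clients poorly, and a dense model may be too expensive for them. FedSpa [1] addresses both difficulties with a sparse mask for each client. Its guarantee, Theorem 1 of [1], leaves two issues.

*The proof is long.* It solves a recursion for the squared drift of the local models. It then estimates five terms, one of which is expanded over all pairs of clients.

*The statement omits conditions that the proof needs.* The argument in [1] makes four moves that its hypotheses do not justify:

1. It substitutes the largest permitted learning rate into a term proportional to $1/\eta_t$.
2. It starts the drift recursion at zero, although the mask in use may differ from the target mask.
3. It telescopes a sum with varying weights whose terms may be negative.
4. It applies a dissimilarity bound, assumed at a common point, at a different point for each client.

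Our contributions are the following.

- We prove the inequality of [1], with unchanged constants, whenever these four moves are legitimate. We also allow small mask errors and moderately varying weights.
- From the same computation we obtain a bound for arbitrary masks and every learning rate permitted in [1]. Its limiting mask-error term is tight up to a factor $16/9$.
- We show that each of the four moves can, by itself, lead to a false conclusion.

Section 2 reviews earlier analyses, and Section 3 recalls the problem. Section 4 states the theorem, Section 5 gives the counterexamples, and Section 6 concludes. The entire proof of the theorem is Appendix A.

## 2 Related Works

### 2.1 Analyses of Local Training

Two ways of bounding client drift are relevant here.

The first is a step-by-step recursion based on a weighted Young inequality, as in [3], [4]. This is the route taken in [1].

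The second writes the local iterate as a sum of past steps. The squared drift is then bounded in terms of itself [5], or by induction [6, Lemma D.10]. Our lemma belongs to this family.

To handle partial participation, we give unselected clients virtual trajectories, as in [3], [7]. The recent analysis of unmasked training in [7] is considerably longer than ours, but it has weaker assumptions and a sharper dependence on client sampling.

### 2.2 Biased and Masked Gradients

Our descent step is the standard one for SGD with biased gradients [8], which was adapted to masked training in [9]. Zhou et al. [10] split the displacement of a local model into masking error and local movement, and we do the same. They assume a uniform second-moment bound on the stochastic gradients, which bounds the movement immediately and is not assumed here. Shulgin and Richtárik [11] showed that training submodels can leave an irreducible error.

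### 2.3 Discussion on the Simplification

We know of no other proof or correction of the theorem of [1]. Our tools are the standard ones above, and the saving comes from two choices.

(**i**) We bound the *gradient error* directly, in an unsquared $L^2$ norm. The triangle inequality then closes the induction in one display, with no recursion to solve.

(**ii**) We write a round as an unbiased minibatch step plus that error *before* applying smoothness. One estimate then serves both the linear and the quadratic term. The pairwise sampling computation and the five separate estimates of [1] disappear.

## 3 Problem Formulation

**Sparse personalized FL problem.** Client $k\in\{1,\dots,K\}$ has a loss $F_k:\mathbb R^d\to\mathbb R$ and a fixed target mask $m_k^*\in\{0,1\}^d$. With $\odot$ denoting the coordinatewise product, the goal is to minimize

$$
f(w)=\frac1K\sum_{k=1}^K f_k(w),\qquad f_k(w)=F_k(m_k^*\odot w).
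$$

Note that $\nabla f_k(w)=m_k^*\odot\nabla F_k(m_k^*\odot w)$. We fix the initial model $w_0$ and assume that $\Delta=f(w_0)-\inf f$ is finite.

## 4 FedSpa: Update Rule and Convergence

### 4.1 Global Model Update

In round $t=0,\dots,T-1$, client $k$ holds a mask $m_{k,t}$, which may depend on the past in any way. It starts from $\tilde w_{k,t,0}=m_{k,t}\odot w_t$ and takes $N$ stochastic gradient steps:

$$
\tilde w_{k,t,\tau+1}=\tilde w_{k,t,\tau}-\eta_t\,m_{k,t}\odot g_{k,t,\tau}(\tilde w_{k,t,\tau}),\qquad 0\le\tau<N. \tag{1}
$$

The server uses a uniformly random set $S_t$ of $S$ clients:

$$
w_{t+1}=w_t-\frac1S\sum_{k\in S_t}(\tilde w_{k,t,0}-\tilde w_{k,t,N}). \tag{2}
$$

For the analysis, (1) is run for all clients. The set $S_t$ and the data batches of round $t$ are independent of one another and of the past.

### 4.2 Theoretical Analysis

**Assumption 1** (Dissimilarity of the sparse models). For all $w$, $\frac1K\sum_k\|\nabla f_k(w)-\nabla f(w)\|^2\le G^2$.

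**Assumption 2** (Noise). For every point $x$ and every mask $m$ in use, $\mathbb E\,g_{k,t,\tau}(x)=\nabla F_k(x)$ and $\mathbb E\|m\odot(g_{k,t,\tau}(x)-\nabla F_k(x))\|^2\le\sigma^2$.

**Assumption 3** (Smoothness). Each $\nabla F_k$ is $L$-Lipschitz.

**Assumption 4** (Global gradient). For all $w$, $\|\nabla f(w)\|\le B$.

Assumptions 2–4 are those of [1]. Assumption 1 is the averaged form of the inequality *used* in [1], in the estimate of its term $T_5$. The assumption *printed* there is

$$
\Big\|m_k^*\odot\nabla F_k(x)-\frac1K\sum_j m_j^*\odot\nabla F_j(x)\Big\|\le G\qquad\text{for all }k,x. \tag{3}
$$

**The published claim.** As in [1], put $\tilde w_{k,t}=m_k^*\odot w_t$. Let $p_t>0$ be a number such that, almost surely, for all $k$ and $0\le\tau<N$,

$$
\|m_{k,t}\odot\nabla F_k(\tilde w_{k,t,\tau})-\nabla f_k(w_t)\|^2\le p_t\,\|\nabla F_k(\tilde w_{k,t,\tau})-\nabla F_k(\tilde w_{k,t})\|^2. \tag{4}
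$$

In [1], $p_t$ is the largest ratio of these two squared norms, and both $p_t$ and $\eta_t$ are treated as deterministic. We also take them to be deterministic, and allow any $p_t$ satisfying (4). Define

$$
\bar\eta_t=\frac1{4LN\sqrt{p_tT}},\qquad \hat p=\max_t\sqrt{p_t},\qquad \tilde p=\frac1T\sum_t\frac1{\sqrt{p_t}},\qquad V=8L\Delta,
$$

$$
C_1=\frac{25(\sigma^2+6NG^2)}{32NT}+\frac{75B^2}{16T}+\frac{3G^2}2+\frac{\sigma^2}{2NS}+\frac{5B^2}2,\qquad
C_2=\frac{5(\sigma^2+6NG^2)}{16N\sqrt T}+\frac{15B^2}{8\sqrt T}.
$$

The claim of [1] is that (3), Assumptions 2–4 and $\eta_t\le\bar\eta_t$ imply

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{\hat pV+\tilde pC_1+C_2}{\sqrt T}. \tag{5}
$$

**The corrected statement.** Define $M,R\ge0$ and the *mask error* $\delta_t\ge0$ by

$$
M^2=G^2+B^2+\frac{\sigma^2}N,\qquad R^2=G^2+B^2+\frac{\sigma^2}{NS},\qquad \delta_t^2=\frac1K\sum_k\mathbb E\|\tilde w_{k,t,0}-\tilde w_{k,t}\|^2 .
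$$

**Theorem 1.** *Let Assumptions 1–4 and (4) hold, and let $0<\eta_t\le\bar\eta_t$ for all $t$.*

*(a) With $\eta_{\min}=\min_t\eta_t$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{2\Delta}{N\eta_{\min}T}+\frac1T\sum_{t=0}^{T-1}\frac{\eta_t}{\eta_{\min}}\,r_t, \tag{6}
$$

*where*

$$
r_t=\varepsilon_t^2+LN\eta_t(R+\varepsilon_t)^2,\qquad \varepsilon_t=\frac M{3\sqrt T}+\frac43L\sqrt{p_t}\,\delta_t .
$$

*(b) Inequality (5) holds under the following three conditions:*

- *(i) $\eta_t=\bar\eta_t$ for all $t$.*
- *(ii) $L\sqrt{p_t}\,\delta_t\le M/(12\sqrt T)$ for all $t$.*
- *(iii) Either $\max_tp_t\le2\min_tp_t$, or $\sum_t\sqrt{p_t}\,V_t\le\hat pV$, where $V_t=8L\,\mathbb E[f(w_t)-f(w_{t+1})]$.*

*Remark (relation to the original argument).* The proof in [1] uses (i), uses $\delta_t=0$ in its Lemma 7, and uses the second alternative of (iii) in its last step. Part (b) therefore covers every case that argument establishes. The second alternative holds when $\mathbb Ef(w_t)$ is nonincreasing. By summation by parts, it also holds when $p_t$ is nonincreasing.

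*Remark (another reading of the notation).* Our proof uses the point $\tilde w_{k,t}$ on the right of (4) only through $\delta_t$. If that point is read as $\tilde w_{k,t,0}$, the theorem holds unchanged and (ii) is automatic.

*Remark (the printed dissimilarity bound).* When the target masks coincide, (3) implies Assumption 1. In general, (3) and Assumption 4 imply Assumption 1 with $G$ replaced by $2^K(B+G)$; see Appendix B. With this replacement, part (a) applies under the printed hypotheses alone.

## 5 Counterexamples

### 5.1 Setup

All examples use exact gradients, so $\sigma=0$. Each satisfies the printed hypotheses, with $p_t$ the largest ratio in (4). Ratios $0/0$ impose no constraint and are ignored, and we take $p_t=1$ if there are no others. Each example violates exactly one of (i), (ii), (iii) and Assumption 1.

We use the function $h(s)=\sqrt{2+2s^2}$, which satisfies $h'(\pm1)=\pm1$, $|h'|<\sqrt2$ and $0<h''\le\sqrt2$.

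### 5.2 Main Counterexample

**A wrong static mask: (ii) fails.** Take $K=S=1$, $N=2$, $0<a\le1$, and

$$
F_1(x)=\sum_{i=1}^3(1-\cos x_i),\qquad m_1^*=(1,0,1),\qquad m_{1,t}=(0,1,1),\qquad w_0=(a,0,a).
$$

Then $L=1$, $G=0$ and $B=\sqrt2$. The target mask is optimal, since $\min f=\min F_1=0$.

Let $\eta_t=1/(8\sqrt T)$. Local iterates have the form $(0,0,c)$ and global iterates have the form $(a,0,c')$. Neither mask changes the gradient to which it is applied in (4). Every ratio is therefore $1$, so $p_t=1$ and $\eta_t=\bar\eta_t$.

The left side of (5) is at least $\sin^2a$ for every $T$, while the right side tends to $0$. **Hence Theorem 1 of [1] is false as printed.**

Here $\delta_t=a$, and the right side of (6) tends to $16a^2/9$. Letting $a\to0$ shows that this limit is tight up to a factor $16/9$.

### 5.3 Ablation of the Other Conditions

**Small learning rates: (i) fails.** Keep the example above, but use $m_{1,t}=m_1^*$. Then $\delta_t=0$ and $p_t=1$. Fix $T$ so large that the right side of (5) is below $\sin^2a$. As the learning rates tend to $0$, the left side tends to $2\sin^2a$.

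**Varying $p_t$: (iii) fails.** Take $K=S=1$, $N=2$, $T\ge25$, $m_{1,t}=m_1^*=(1,0)$ and $w_0=(-1,0)$. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ supported in the unit disc, with $\chi(0)=1$. Set

$$
F_1(x)=h(x_1)+\langle v,x-z\rangle\,\chi(x-z),\qquad z=(\sqrt T-1,0).
$$

For all $\|v\|\le3$, the assumptions hold with $G=0$ and absolute constants $L\ge1$ and $B$, and $\Delta\le5$. Put $q=1/(8LT)$ and choose $v$ so that $\nabla F_1(z)=(-1+q,\sqrt{1-q^2})$. This $v$ has norm less than $3$.

Let $\eta_0=\sqrt T$. Since $\nabla F_1(w_0)=(-1,0)$, the first local step lands at $z$. Thus $p_0=q^2$ and $\eta_0=\bar\eta_0$. The second step brings the first coordinate to at least $2\sqrt T-2$.

For $t\ge1$, let $\eta_t=1/(8L\sqrt T)$. In the region $x_1>\sqrt T$ we have $\nabla F_1=(h',0)$ with $1<h'<\sqrt2$. Fewer than $2T$ steps there cover a distance less than $\sqrt T/2$, so the iterates never leave the region. Hence $p_t=1$ and $\eta_t=\bar\eta_t$.

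The left side of (5) is at least $1$. Since $\hat p=1$ and $\tilde p\le8L+1$, the right side is $\mathcal O(T^{-1/2})$.

**Dissimilarity at a common point: Assumption 1 fails.** Take $K=2T$, $S=1$ and $N=2$. Give every client the following loss on $\mathbb R^3$:

$$
F_k(x)=K^{-2}h(Kx_1)+\sin x_1\,\sin^2(x_2/K).
$$

Let $m_1^*=(1,1,0)$ and $m_k^*=(1,0,1)$ for $k\ge2$. Use $m_{k,t}=m_k^*$ and $w_0=(0,K\pi/2,0)$. Then

$$
f(x)=K^{-2}h(Kx_1)+K^{-1}\sin x_1\,\sin^2(x_2/K)\ge0 .
$$

Condition (3) holds with $G=1/K$. We may take $L=3$ and $B=3/K$, and $\Delta\le\sqrt2/K^2$. The second and third partial derivatives of $F_k$ vanish along every local trajectory, so $p_t=1$. Use $\eta_t=\bar\eta_t$.

Only client 1 can move the model away from $w_0$. With probability $(1-1/K)^T\ge1/2$, it is never selected. Since $\|\nabla f(w_0)\|=1/K$, the left side of (5) is at least $1/(2K^2)$. The right side is $\mathcal O(K^{-2}T^{-1/2})$.

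## 6 Conclusions

A round of FedSpa is an unbiased minibatch step plus an error that one induction controls. This view proves the bound of [1] under the conditions its derivation needs, and quantifies the cost of a wrong mask. We do not address whether a practical mask search can make $\delta_t$ small enough for (ii).

## Appendix A: Proof of Theorem 1

### A.1 Notations and Facts

Masking does not increase norms, so $\nabla f$ is $L$-Lipschitz. By Assumptions 2 and 3, all iterates are square integrable.

Fix a round $t$. Split each local direction as

$$
m_{k,t}\odot g_{k,t,\tau}(\tilde w_{k,t,\tau})=u_k+e_{k,\tau}+n_{k,\tau}.
$$

Here $u_k=\nabla f_k(w_t)$ is the ideal gradient, $e_{k,\tau}=m_{k,t}\odot\nabla F_k(\tilde w_{k,t,\tau})-u_k$ is the error, and $n_{k,\tau}$ is the noise. Given the past and $S_t$, the noises are martingale differences with second moments at most $\sigma^2$. In particular, they are centered and pairwise orthogonal.

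For a family $X=(X_k)_k$ of random vectors, we use the $L^2$ norm

$$
[\![X]\!]=\Big(\frac1K\sum_k\mathbb E\|X_k\|^2\Big)^{1/2}.
$$

Assumptions 1 and 4 give $[\![u]\!]^2\le G^2+B^2$. If $X$ is independent of $S_t$, convexity gives

$$
\mathbb E\Big\|\frac1S\sum_{k\in S_t}X_k\Big\|^2\le\mathbb E\,\frac1S\sum_{k\in S_t}\|X_k\|^2=[\![X]\!]^2. \tag{7}
$$

### A.2 Key Lemma

**Lemma 1.** *For $0\le\tau<N$, we have $[\![e_\tau]\!]\le\varepsilon_t$.*

*Proof.* Assume the claim for all $s<\tau$, which is vacuous when $\tau=0$. By orthogonality,

$$
\Big[\!\!\Big[\sum_{s<\tau}(u+n_s)\Big]\!\!\Big]^2\le\tau^2(G^2+B^2)+\tau\sigma^2\le N^2M^2 .
$$

By (1) and the triangle inequality, the family $(\tilde w_{k,t,\tau}-\tilde w_{k,t})_k$ therefore has norm at most $\delta_t+N\eta_t(M+\varepsilon_t)$. Now (4), Assumption 3 and $\eta_t\le\bar\eta_t$ give

$$
[\![e_\tau]\!]\le L\sqrt{p_t}\,\delta_t+\frac{M+\varepsilon_t}{4\sqrt T}=\frac34\varepsilon_t+\frac{\varepsilon_t}{4\sqrt T}\le\varepsilon_t .\qquad\blacksquare
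$$

### A.3 Formal Proof

**One round.** Put $\gamma=N\eta_t$. By (1) and (2), $w_{t+1}=w_t-\gamma(y+b)$, where

$$
y=\frac1{NS}\sum_{k\in S_t}\sum_{\tau<N}(u_k+n_{k,\tau}),\qquad b=\frac1{NS}\sum_{k\in S_t}\sum_{\tau<N}e_{k,\tau}.
$$

Given the past, $y$ has mean $\nabla f(w_t)$. Orthogonality and (7) give $\mathbb E\|y\|^2\le R^2$. Lemma 1 and (7), applied to $\frac1N\sum_\tau e_\tau$, give $\mathbb E\|b\|^2\le\varepsilon_t^2$.

Write $a_t=\mathbb E\|\nabla f(w_t)\|^2$. By smoothness, followed by the inequalities of Young and Minkowski,

$$
\begin{aligned}
\mathbb E[f(w_{t+1})-f(w_t)]
&\le-\gamma a_t-\gamma\,\mathbb E\langle\nabla f(w_t),b\rangle+\frac{L\gamma^2}2\,\mathbb E\|y+b\|^2\\
&\le-\frac\gamma2a_t+\frac\gamma2\varepsilon_t^2+\frac{L\gamma^2}2(R+\varepsilon_t)^2 .
\end{aligned}
$$

Equivalently,

$$
a_t\le\frac{2\,\mathbb E[f(w_t)-f(w_{t+1})]}{N\eta_t}+r_t . \tag{8}
$$

**Part (a).** Multiply (8) by $\eta_t/\eta_{\min}\ge1$ and average over $t$. The function values telescope, and (6) follows.

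**Part (b).** Condition (ii) gives $\varepsilon_t\le4M/(9\sqrt T)$, so $\varepsilon_t^2\le M^2/(5T)$. Condition (i) gives $LN\eta_t=1/(4\sqrt{p_tT})$. Since $(R+\varepsilon_t)^2\le\frac43R^2+4\varepsilon_t^2$,

$$
\frac32r_t\le\frac1{\sqrt{p_tT}}\Big(\frac{R^2}2+\frac{3M^2}{10T}\Big)+\frac{3M^2}{10T}\le\frac{C_1}{\sqrt{p_tT}}+\frac{C_2}{\sqrt T}. \tag{9}
$$

The last step uses $C_1\ge\frac{R^2}2+\frac{25M^2}{32T}$ and $C_2\ge\frac{5M^2}{16\sqrt T}$, both immediate from the definitions.

Under the first alternative of (iii), $\eta_t/\eta_{\min}\le\sqrt2<\frac32$. The first term on the right of (6) equals $\hat pV/\sqrt T$, so (6) and (9) give (5).

Under the second alternative, the first term on the right of (8) equals $\sqrt{p_tT}\,V_t$, and its average is at most $\hat pV/\sqrt T$. Averaging (8) and using (9) again gives (5). $\blacksquare$

## Appendix B: The Printed Dissimilarity Bound

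This appendix justifies the last remark of Section 4.2. It is not used in the proof of Theorem 1.

Assume (3) and Assumption 4, and let $H(x)=\frac1K\sum_jm_j^*\odot\nabla F_j(x)$. For a function $\phi$ on $\mathbb R^d$, put $(\Pi_k\phi)(w)=\phi(m_k^*\odot w)$. The operators $\Pi_k$ are commuting idempotents and do not increase the supremum norm.

Condition (3) at $x=m_k^*\odot w$ gives $\|\nabla f_k-\Pi_kH\|_\infty\le G$. Summing over clients gives $\|\sum_j\Pi_jH\|_\infty\le K(B+G)$. Moreover,

$$
\Pi_k=\Pi_k\Big(\int_0^1\prod_{j\ne k}(I-s\Pi_j)\,ds\Big)\sum_j\Pi_j .
$$

For commuting idempotents it suffices to check this identity with each $\Pi_j$ replaced by $0$ or $1$. It then reads either $0=0$ or $1=(n+1)\int_0^1(1-s)^n\,ds$, where $n$ is the number of ones among the indices $j\ne k$.

The operator in parentheses has norm at most $\int_0^1(1+s)^{K-1}ds=(2^K-1)/K$. Hence $\|\Pi_kH\|_\infty\le(2^K-1)(B+G)$, and

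$$
\|\nabla f_k-\nabla f\|_\infty\le G+\|\Pi_kH\|_\infty+B\le2^K(B+G).\qquad\blacksquare
$$
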